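# Zero overlap from a Venn diagram: a short proof of the three-source criterion in partial information decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a nonnegative partial information decomposition (PID), a pair of source groups has zero overlap if its redundancy or its synergy vanishes. Van Santen, Rosseel and Marinazzo proved a criterion for three sources: the lattice equations have a nonnegative solution with zero overlap on all six pairs exactly when two inequalities between co-informations hold for every ordering of the sources. We give a shorter proof, valid like theirs for every nondecreasing set function on three elements that vanishes on the empty set. We draw three sets with the required pairwise intersections and enlarge the union of each two, avoiding the third for as long as possible. No Möbius inversion or elimination of variables is needed. The same picture recovers their extremal theorem for two or more sources.

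## I. Introduction

Partial information decomposition [1] divides what several sources reveal about a target into atoms, according to which groups of sources have access to it. For two sources, the co-information fixes the difference between redundancy and synergy, and the smaller of the two can always be set to zero without making an atom negative [2]. Van Santen, Rosseel and Marinazzo [3] call this smaller quantity the overlap, and identify zero overlap with the information-theoretic form of the feature-importance method Hi-Fi [4].

With three sources there are six pairs of disjoint nonempty source groups, and their overlaps constrain one another. Theorem 2 of Ref. [3] states that a nonnegative PID with zero overlap on all six exists exactly when two conditions, (M) and (S), hold. Its proof, the only one we know of, expresses the 18 atoms through five free parameters by Möbius inversion. It then solves an auxiliary linear program, eliminates the parameters, and reduces three families of inequalities to (M) and (S).

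We replace this calculation by a construction. A nonnegative PID can be drawn as a family of nested sets, and a pair has zero overlap when its two sets meet as little as their sizes allow (Sec. II). It then suffices to choose one number, draw a three-set Venn diagram, and enlarge three unions independently (Sec. III). Sections II and III A contain the whole proof and use no outside result. Section IV derives the other theorem of Ref. [3] from the same picture.

The tools are old. Drawing atoms as regions goes back to Williams and Beer [1], and labeling a region by the groups that contain it is the parthood description of Gutknecht, Wibral and Makkeh [5]; see Ref. [6] for related representations of capacities. The least possible intersection of two sets is the Fréchet bound [7]. Fitting three events to given pairwise intersections by choosing their triple intersection is familiar from work on Bell-type inequalities [8,9]. Our contribution is to combine these into a direct proof of sufficiency.

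## II. Nonnegative PIDs as nested sets

### A. Lattice equations and overlap

Let $f$ be a real, nondecreasing function on the subsets of $[n]=\{1,\dots,n\}$ with $f(\emptyset)=0$. The motivating case is $f(A)=I(Y;X_A)$. We drop braces in subscripts, writing for example $f_{jk}=f(\{j,k\})$, and put $[x]^+=\max(x,0)$.

A *node* $\alpha$ is a nonempty antichain of nonempty subsets of $[n]$. Its up-set $\mathcal U(\alpha)$ consists of the sets containing a member of $\alpha$. A *nonnegative PID of $f$* assigns an atom $\pi(\alpha)\ge0$ to each node so that

$$
f(A)=\sum_{\alpha:\,A\in\mathcal U(\alpha)}\pi(\alpha)\qquad\text{for all }A\subseteq[n]. \tag{1}
$$

As in Ref. [3], no axioms relating different distributions are imposed. The redundancy $I_\cap(\beta)$ at a node $\beta$ is the sum of $\pi(\alpha)$ over the nodes with $\beta\subseteq\mathcal U(\alpha)$.

A *pair* consists of disjoint nonempty sets $A,B\subseteq[n]$. Its co-information, redundancy and synergy are

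$$
\begin{aligned}
C_{A,B}&=f(A)+f(B)-f(A\cup B),\\
\mathrm{Red}_{A,B}&=I_\cap(\{A,B\}),\\
\mathrm{Syn}_{A,B}&=\mathrm{Red}_{A,B}-C_{A,B}.
\end{aligned}
$$

Its overlap is $\min(\mathrm{Red}_{A,B},\mathrm{Syn}_{A,B})$. Zero overlap therefore means $\mathrm{Red}_{A,B}=[C_{A,B}]^+$, or equivalently $\mathrm{Syn}_{A,B}=[-C_{A,B}]^+$.

### B. Diagrams

All subsets of the real line below are finite unions of bounded half-open intervals, and $|E|$ denotes total length. A *diagram of $f$* is a family $(E_A)_{A\subseteq[n]}$ of such sets with $|E_A|=f(A)$ and with $E_A\subseteq E_B$ whenever $A\subseteq B$. In particular, $E_\emptyset$ is empty.

**Lemma 1 (Diagrams and PIDs).** *Every diagram of $f$ defines a nonnegative PID of $f$ with*

$$
I_\cap(\beta)=\Bigl|\,\bigcap_{B\in\beta}E_B\Bigr|, \tag{2}
$$

*and every nonnegative PID of $f$ arises in this way.*

*Proof.* For $x\in E_{[n]}$, the family $\{A:x\in E_A\}$ is a nonempty up-set not containing $\emptyset$. It therefore equals $\mathcal U(\alpha)$ for exactly one node $\alpha$. Let the *cell* of $\alpha$ consist of the points assigned to it, and let $\pi(\alpha)$ be the length of the cell. Each $E_A$ is the disjoint union of the cells with $A\in\mathcal U(\alpha)$, which gives Eqs. (1) and (2). Conversely, given $\pi$, choose disjoint intervals of lengths $\pi(\alpha)$ as cells and define $E_A$ as this union. ∎

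By inclusion–exclusion,

$$
\mathrm{Red}_{A,B}=|E_A\cap E_B|,\qquad
\mathrm{Syn}_{A,B}=|E_{A\cup B}\setminus(E_A\cup E_B)|. \tag{3}
$$

Both are nonnegative, so every nonnegative PID satisfies

$$
\mathrm{Red}_{A,B}\ge[C_{A,B}]^+,\qquad \mathrm{Syn}_{A,B}\ge[-C_{A,B}]^+. \tag{4}
$$

## III. Three sources

### A. The criterion

In this section $n=3$ and $\{i,j,k\}=\{1,2,3\}$. The six pairs are the three of type $(j,k)$ and the three of type $(i,jk)$.

**Theorem 1 (Ref. [3], Theorem 2).** *Let $f$ be a nondecreasing set function on $[3]$ with $f(\emptyset)=0$. A nonnegative PID of $f$ with zero overlap on all six pairs exists if and only if, for every ordering $(i,j,k)$,*

$$
[C_{i,j}]^+\le[C_{i,jk}]^+, \tag{M}
$$

$$
[C_{i,jk}]^+\le[C_{i,j}]^++[C_{i,k}]^++[-C_{j,k}]^+. \tag{S}
$$

*Proof.* (*Necessity*) Every diagram satisfies

$$
E_i\cap E_j\;\subseteq\;E_i\cap E_{jk}\;\subseteq\;(E_i\cap E_j)\cup(E_i\cap E_k)\cup\bigl(E_{jk}\setminus(E_j\cup E_k)\bigr).
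$$

Under zero overlap, taking lengths and using Eq. (3) gives (M) and (S).

(*Sufficiency*) Write $a_i=[C_{j,k}]^+$ and $b_i=[C_{i,jk}]^+$ for the required redundancies, and label the sources so that $a_1\le a_2\le a_3$. Condition (M) says that $a_j,a_k\le b_i$. The number

$$
T=f_1+f_2+f_3-f_{123}=C_{j,k}+C_{i,jk} \tag{5}
$$

does not depend on $i$. Adding $C_{j,k}$ to both sides of (S) shows that

$$
s:=a_1+a_2+a_3-T\ge0 .
$$

*Step 1: choose the triple intersection.* There is a number $r$ with

$$
0\le r\le\min(a_1,s)\qquad\text{and}\qquad a_j+a_k-r\le b_i\quad\text{for every }i. \tag{6}
$$

- If $a_2=0$, take $r=0$. At most one of $a_j,a_k$ is nonzero, so $a_j+a_k\le b_i$ by (M).
- If $a_2>0$, take $r=s$. Then $a_j+a_k-r=T-a_i\le b_i$ by Eq. (5). Also $b_2\ge a_3>0$ by (M). As $a_2$ and $b_2$ are both positive, Eq. (5) gives $T=a_2+b_2\ge a_2+a_3$, that is, $r\le a_1$.

*Step 2: draw three sets.* Cut $E_{123}=[0,f_{123})$ into eight intervals, which form the regions of a Venn diagram of $E_1,E_2,E_3$:

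| Region | Length |
|---|---|
| in all three sets | $r$ |
| in $E_j$ and $E_k$ only | $a_i-r$ |
| in $E_i$ only | $f_i-(a_j+a_k-r)$ |
| in none of them | $s-r$ |

The eight lengths add up to $f_1+f_2+f_3-T=f_{123}$. They are nonnegative by Eq. (6) and because $b_i\le f_i$, which follows from $f_{jk}\le f_{123}$ and $f_i\ge0$. From the table,

$$
|E_i|=f_i,\qquad |E_j\cap E_k|=a_i,\qquad |E_i\cap(E_j\cup E_k)|=a_j+a_k-r\le b_i .
$$

*Step 3: enlarge the unions.* We have $|E_j\cup E_k|=f_j+f_k-a_i\le f_{jk}\le f_{123}$. So we can enlarge $E_j\cup E_k$ inside $E_{123}$ to a set $E_{jk}$ of length $f_{jk}$, *adding points of $E_i$ only when no others remain*.

- If no point of $E_i$ is added, the intersection with $E_i$ is unchanged and has length at most $b_i$.
- Otherwise $E_i\cup E_{jk}=E_{123}$, and the intersection has length $f_i+f_{jk}-f_{123}=C_{i,jk}\le b_i$.

No inclusion is required among $E_{12},E_{13},E_{23}$, so the three enlargements together give a diagram of $f$. Its PID has $\mathrm{Red}_{j,k}=a_i$ and $\mathrm{Red}_{i,jk}\le b_i$, and the latter is an equality by Eq. (4). All six overlaps vanish. ∎

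### B. A shorter test

Equation (5) also condenses the conditions for all orderings into at most two comparisons.

**Corollary 1.** *Let $f$ be as in Theorem 1. Put $c_i=C_{j,k}$ and label the sources so that $c_1\le c_2\le c_3$. A nonnegative PID with zero overlap on all six pairs exists if and only if*

$$
T\le[c_1]^++[c_2]^++[c_3]^+\qquad\text{and, when }c_3>0,\qquad T\ge c_2+c_3 .
$$

*Proof.* The right side of (S) is nonnegative, so its left side may be replaced by $C_{i,jk}=T-c_i$. Every instance of (S) then becomes the first inequality. Condition (M) reads $[c_k]^+\le[T-c_i]^+$. It holds automatically if $c_k\le0$, and otherwise says $c_i+c_k\le T$. When $c_3>0$, the strongest of these inequalities is $c_2+c_3\le T$. ∎

**Example 1 (One parity, two targets).** Take independent fair bits $X_1,X_2$ and let $X_3=X_1\oplus X_2$.

For $Y=X_3$, the pairwise co-informations are $-1,0,0$ and $T=0$, so the test is passed. The construction leaves $E_1$ and $E_2$ empty and sets $E_A=[0,1)$ for every other nonempty $A$. The whole bit lies on the node $\{3\}\{12\}$.

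For $Y=(X_1,X_2,X_3)$, the example of Rauh *et al.* [10], the pairwise co-informations vanish and $T=1$, so the test fails. Zero overlap would require three disjoint sets of length 1 inside a set of length 2.

## IV. Extremes for any number of sources

Diagrams also give a brief proof of the extremal theorem of Ref. [3]. The two constructions below are those of that paper, redrawn as sets; the first also appears as the threshold representation of Jansma and Rosas [11].

Write $\bar\imath=[n]\setminus\{i\}$. Let $\mathrm{Un}_i$ be the atom of the node $\{\{i\}\}$, and call the atom of $\{[n]\}$ the top atom. Hi-Fi's unique information is

$$
U_i=\min_{Z\subseteq\bar\imath}\bigl[f(Z\cup\{i\})-f(Z)\bigr]\ge0 .
$$

**Theorem 2 (Ref. [3], Theorem 1).** *Let $n\ge2$ and let $f$ be nondecreasing with $f(\emptyset)=0$.*

*(i) The minimum-mutual-information (MMI) rule $I_\cap(\beta)=\min_{B\in\beta}f(B)$ defines a nonnegative PID. Among the nonnegative PIDs of $f$, it maximizes every redundancy and hence every overlap. It has the largest top atom, $\min_i[f([n])-f(\bar\imath)]$, and the smallest unique atoms, $[f_i-f(\bar\imath)]^+$.*

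*(ii) Every nonnegative PID has $\mathrm{Un}_i\le U_i$. Equality holds for all $i$ in the nonnegative PID obtained by adding each $U_i$ to the corresponding unique atom of the MMI decomposition of $g(A)=f(A)-\sum_{i\in A}U_i$. For $n=2$ this is the zero-overlap PID, that is, Hi-Fi.*

*(iii) In every nonnegative PID, a positive $C_{i,Z}$ forces at least that much redundancy on the pair $(i,Z)$, and a negative $C_{i,Z}$ forces at least $-C_{i,Z}$ of synergy.*

*Proof.* In any diagram, the cell of $\{\{i\}\}$ is $E_i\setminus E_{\bar\imath}$ and the cell of $\{[n]\}$ is $E_{[n]}\setminus\bigcup_iE_{\bar\imath}$.

(i) An intersection is at most as long as its shortest member, a union is at least as long as its longest member, and $|E\setminus E'|\ge[\,|E|-|E'|\,]^+$. These facts give the three bounds. All are equalities in the diagram $E_A=[0,f(A))$.

(ii) For $Z\subseteq\bar\imath$ we have $E_i\setminus E_{\bar\imath}\subseteq E_{Z\cup\{i\}}\setminus E_Z$, so $\mathrm{Un}_i\le U_i$. The definition of $U_i$ makes $g$ nondecreasing. Choose disjoint intervals $J_i$ of lengths $U_i$ on the negative half-line and set $E_A=[0,g(A))\cup\bigcup_{i\in A}J_i$. This diagram of $f$ represents the stated PID, and $J_i\subseteq E_i\setminus E_{\bar\imath}$ gives $\mathrm{Un}_i\ge U_i$. For $n=2$, its redundancy is $f_1-U_1=[C_{1,2}]^+$.

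(iii) This is Eq. (4). ∎

## V. Discussion

### A. Comparison with the original proof

Our necessity argument is that of Ref. [3] in the language of sets. The identity (5) and the triple redundancy $r$ also occur in the original sufficiency proof. The saving lies in the other four parameters, the redundancies at $\{12\}\{13\}\{23\}$ and at the three nodes $\{ij\}\{ik\}$. In a diagram these are the sizes of intersections among $E_{12},E_{13},E_{23}$. The theorem places no condition on them, and any choice of the sets makes the atoms nonnegative automatically, so they need never be computed. What remains is to choose $r$, and one of the two values $0$ and $s$ always works.

### B. Limitations and outlook

Theorem 1 concerns the lattice equations for one fixed set function and does not define a redundancy measure. Its proof uses $n=3$ in an essential way. With four sources, the sets assigned to two-source groups must also fit inside those assigned to three-source groups, so the enlargements are no longer independent. Indeed, Ref. [3] gives a four-source set function that satisfies the general forms of (M) and (S) but has no nonnegative PID with zero overlap on all pairs. We do not address the criterion for $n\ge4$.

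## References

[1] P. L. Williams and R. D. Beer, Nonnegative decomposition of multivariate information, arXiv:1004.2515 (2010).

[2] A. E. Goodwell and P. Kumar, Temporal information partitioning: Characterizing synergy, uniqueness, and redundancy in interacting environmental variables, Water Resour. Res. **53**, 5920 (2017).

[3] N. Van Santen, Y. Rosseel, and D. Marinazzo, Between Hi-Fi and MMI: the overlap of redundancy and synergy in partial information decomposition, arXiv:2611.08131 (2026).

[4] M. Ontivero-Ortega *et al.*, Assessing high-order effects in feature importance via predictability decomposition, Phys. Rev. E **111**, L033301 (2025).

[5] A. J. Gutknecht, M. Wibral, and A. Makkeh, Bits and pieces: Understanding information decomposition from part-whole relationships and formal logic, arXiv:2008.09535 (2020).

[6] M. Machida, Capacities on a finite lattice, arXiv:1105.1395 (2011).

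[7] M. Fréchet, Généralisation du théorème des probabilités totales, Fund. Math. **25**, 379 (1935).

[8] P. Suppes and M. Zanotti, When are probabilistic explanations possible?, Synthese **48**, 191 (1981).

[9] A. Fine, Hidden variables, joint probability, and the Bell inequalities, Phys. Rev. Lett. **48**, 291 (1982).

[10] J. Rauh, N. Bertschinger, E. Olbrich, and J. Jost, Reconsidering unique information: Towards a multivariate information decomposition, in *Proc. IEEE International Symposium on Information Theory* (2014), p. 2232.

[11] A. Jansma and F. E. Rosas, A theory of higher-order interactions through mereological refinement, arXiv:2612.39013 (2026).
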